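# DISTRIBUTED OPTIMIZATION WITHOUT RELATIVE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jegnell and Vlaski proved that federated mirror descent converges linearly to a noise floor under relative smoothness, relative strong convexity and a relative bound on the sampling noise. Their communication cost grows linearly with the relative condition number $\kappa$. We show that local computation makes the smoothness hypothesis unnecessary. For $K$ agents with convex costs, contacted one at a time, we replace the term $\kappa\log(1/\epsilon)$ by an additive $\log\log\min\{\kappa,K\}$, where $\kappa=\infty$ is allowed. We prove that this double logarithm is unavoidable, even if each contacted agent reveals its entire cost. Unless the relative noise coefficient is small, our bounds determine the minimax number of contacts up to universal constants. We also cover parallel participation and, at a slower rate, non-convex local costs.

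***Index Terms*—** Federated learning, relative smoothness, proximal methods, communication complexity, lower bounds.

## 1. INTRODUCTION AND RELATED WORKS

Let $K$ agents hold continuously differentiable costs $J_k:\mathbb R^M\to\mathbb R$. A server seeks

$$w^o\triangleq\arg\min_w J(w),\qquad J(w)\triangleq\frac1K\sum_{k=1}^KJ_k(w).\tag{1}$$

Fix a differentiable proximity function $h$ on $\mathbb R^M$ whose Bregman divergence satisfies

$$D_h(y,x)\triangleq h(y)-h(x)-\nabla h(x)^{\mathsf T}(y-x)\ge\tfrac12\|y-x\|^2.\tag{2}$$

Relative strong convexity and relative smoothness [2, 3] are the conditions

$$D_J(y,x)\ge\nu D_h(y,x),\tag{3}$$

$$D_J(y,x)\le\delta D_h(y,x),\tag{4}$$

for all $x,y$. We write $\kappa=\delta/\nu$, and set $\kappa=\infty$ when (4) is not assumed.

In the scheme of Jegnell and Vlaski [1], each round draws a uniformly random set $\mathcal L_i$ of $L$ agents and performs

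$$\nabla h(w_i)=\nabla h(w_{i-1})-\mu\widehat{\nabla J}(w_{i-1}),\qquad \widehat{\nabla J}\triangleq\frac1L\sum_{k\in\mathcal L_i}\nabla J_k.\tag{5}$$

They introduce the noise condition

$$\mathbb E\|\widehat{\nabla J}(w)-\nabla J(w)\|^2\le2\beta^2D_h(w^o,w)+\sigma^2\quad\text{for all }w.\tag{6}$$

Under (3), (4) and (6), with the restriction $\mu\le1/(2\delta)$ used in their proof, [1, Theorem 1] gives

$$\min_{n\le i}\mathbb EJ(w_n)-J(w^o)\le\frac{D_h(w^o,w_0)}{\mu\sum_{n=0}^{i-1}(1-\mu\nu+2\mu^2\beta^2)^{-n}}+\mu\sigma^2.\tag{7}$$

If $D_h(w^o,w_0)\le D$, tuning $\mu$ yields error $\epsilon$ in

$$O\left(\Big(\kappa+\frac{\beta^2}{\nu^2}+\frac{\sigma^2}{\nu\epsilon}\Big)\log\frac{\nu D}{\epsilon}\right)\tag{8}$$

rounds. Other analyses of stochastic mirror descent use different noise conditions and step-size schedules [4–7], but their explicit rates still depend polynomially on $\delta$. Even without noise, Bregman first-order methods cannot be accelerated in general [8].

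An agent, however, can compute more than one gradient between messages. We show that this removes almost all dependence on $\delta$. For convex local costs and $L=1$, we obtain

$$O\left(\Big(1+\frac{\beta^2}{\nu^2}\Big)\log\frac{\nu D}{\epsilon}+\frac{\sigma^2}{\nu\epsilon}+\Lambda\right),\qquad\Lambda\triangleq\log\log\big(16+\min\{\kappa,K\}\big),\tag{9}$$

rounds, together with a lower bound that contains all three terms.

### 1.1. Distributed Optimization

Local proximal steps underlie FedProx [9] and the stochastic proximal point method [10]. The closest guarantees for such methods are of three kinds.

The first kind avoids smoothness but controls only the distance to $w^o$. This includes [10, 11] for individually strongly convex costs. Closest to our setting is Tovmasyan et al. [12, Theorem 6.3], which treats convex local costs under a Euclidean counterpart of (6). A distance bound does not bound $J(w)-J(w^o)$ without further assumptions, and converting it through Euclidean smoothness multiplies the term $\sigma^2/(\nu\epsilon)$ by $\kappa$. The same division appears for sample average approximation in [13], where the cost bounds involve smoothness or Lipschitz constants and the distance bounds do not.

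The second kind controls the cost, assuming that the local costs are Lipschitz or smooth [14, 15]. The third kind assumes second-order similarity, that is, Lipschitz conditions on $\nabla J_k-\nabla J$ [16, 17]. Neither assumption follows from (6).

To our knowledge, neither the cost guarantee (9) nor the doubly logarithmic lower bound was previously known, even for $h=\frac12\|\cdot\|^2$.

Several of our tools are established. Accelerating an average of Moreau envelopes comes from [14, 15]; see also [18, 19]. Our inner recursion is that of Lan [20], whose behavior under noise proportional to the cost was studied in [21]. The variance-reduced version adapts loopless Katyusha [22, 23], and the scheme for non-convex costs adapts extragradient sliding [16]. The new ingredients are the comparison of envelopes under (6), a final phase with doubly exponentially decreasing steps, and the construction showing that its length is necessary.

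## 2. PROBLEM AND ALGORITHM FORMULATION

We retain the sampling model of [1], with $1\le L<K$ and independent rounds. Write $\mathbb E_k$ for the average over all $K$ agents. For fixed vectors $v_k$ with mean $\bar v$, sampling without replacement gives

$$\mathbb E\Big\|\frac1L\sum_{k\in\mathcal L_i}v_k-\bar v\Big\|^2=\frac1\ell\,\mathbb E_k\|v_k-\bar v\|^2,\qquad\ell\triangleq\frac{L(K-1)}{K-L}\ge L.\tag{10}$$

Given $D\ge D_h(w^o,w_0)$ and $0<\epsilon\le\nu D/4$, define

$$b^2\triangleq\frac{\ell\beta^2}{\nu^2},\qquad s^2\triangleq\frac{\ell\sigma^2}{\nu\epsilon}.\tag{11}$$

Dividing the costs and $\delta,\beta,\sigma,\epsilon$ by $\nu$ leaves $b$, $s$ and $\kappa$ unchanged. We therefore describe the main algorithm for $\nu=1$.

**Local step.** An agent that receives a point $x$ and a parameter $\eta>0$ computes

$$p_k(x)=\arg\min_w\Big\{J_k(w)+\frac\epsilon DD_h(w,w_0)+\frac{\|w-x\|^2}{2\eta}\Big\},\qquad g_k(x)=\frac{x-p_k(x)}\eta.\tag{12}$$

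It returns one vector and keeps no state between rounds. We assume exact local solutions and count only communication. If $J_k$ is convex and smooth relative to $h$, then the objective in (12) is smooth and strongly convex relative to $h$, so local mirror steps solve it at a linear rate [3].

**Stage.** For $\theta\ge\epsilon$, put $q_\theta^2=1+2b^2+s^2\epsilon/\theta$, and let $q=q_\epsilon$. A stage has parameters $(\lambda,\lambda',\chi,\theta)$ with $0<\lambda'\le\chi\le1$ and $\lambda\ge\lambda'$. It uses

$$\eta=\min\Big\{\frac{\lambda'}2,\frac{\sqrt{\chi\lambda'}}{q_\theta^2}\Big\},\quad Q=\frac\lambda\eta,\quad T=\Big\lceil3\sqrt Q+\frac{12Q}{\ell\chi}\Big\rceil,\quad\mu=\frac{4\lambda}{T^2}.\tag{13}$$

Starting from $x_0=z_0=x$, with $\tau_t=2/(t+1)$, it runs $T$ rounds of

$$\begin{aligned}y_t&=(1-\tau_t)x_{t-1}+\tau_tz_{t-1},&\widehat g_t&=\frac1L\sum_{k\in\mathcal L_t}g_k(y_t),\\ z_t&=z_{t-1}-\frac{\mu t}2\,\widehat g_t,&x_t&=(1-\tau_t)x_{t-1}+\tau_tz_t,\end{aligned}\tag{14}$$

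and returns $x_T$.

**Main algorithm.** Start at $w_0$, and pass the output of each step to the next.

1. With $m=\lceil\log_2(D/\epsilon)\rceil$, run the stages $(64,1,1,2^{m-j}\epsilon)$ for $j=1,\dots,m$.
2. Run the stages $(2^{-7(j-1)},2^{-7j},2^{-j},\epsilon)$ for $j=1,\dots,m'$, where $m'$ is the least integer with $2^{-7m'}\le1/(16q^4)$.
3. For $i=0,1,\dots$, perform one round of
$$x\leftarrow\frac1L\sum_{k\in\mathcal L_i}p_k(x),\qquad\eta=\eta_i\triangleq\frac{\alpha_i}{q^4},\qquad\alpha_i\triangleq16^{-(5/4)^i}.\tag{15}$$
Return $\widehat w=x$ after the first round with $\sqrt{\alpha_i}\le1/\Gamma$, where $\Gamma=\min\{K,1+\kappa D/\epsilon\}$.

Phase 1 approaches $w^o$. This alone is not enough, since $J$ may be arbitrarily steep nearby. Phases 2 and 3 reduce the distance to a set of points with small cost, until the steepness no longer matters.

**Non-convex local costs.** In this case we use a simpler scheme, with two rounds per iteration. An arbitrary agent $k$ finds any solution $y_n$ of the first equation below. A freshly sampled set of agents then supplies the gradient for the second:

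$$y_n=w_{n-1}-\mu\nabla J_k(y_n),\qquad w_n=w_{n-1}-\mu\widehat{\nabla J}(y_n).\tag{16}$$

## 3. ANALYSIS

### 3.1. Modeling Conditions

**Assumption 1 (Relative Noise).** *Condition (6) holds for some $\beta,\sigma\ge0$.*

Let $\xi_k=\nabla J_k-\nabla J$. By (10), Assumption 1 is equivalent to

$$V(w)\triangleq\mathbb E_k\|\xi_k(w)\|^2\le2b^2\nu^2D_h(w^o,w)+s^2\nu\epsilon.\tag{17}$$

Thus $b$ and $s$ describe the population of agents and do not depend on $L$. Note that (17) averages over agents at a common point. It gives no comparable bound on $\mathbb E_k\|\xi_k(p_k)\|^2$, where each agent chooses its own point. This is the main difficulty in analyzing local solutions.

**Assumption 2 (Relative Strong Convexity).** *Condition (3) holds for some $\nu>0$.*

Assumptions 1 and 2 are the hypotheses of [1] with relative smoothness deleted. For the fastest rates we add one condition, which holds in the example of [1].

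**Assumption 3 (Local Convexity).** *Each $J_k$ is convex.*

### 3.2. Convergence Analysis

All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal. We have not optimized them.

**Theorem 1 (Convergence Guarantee).** *Let Assumptions 1–3 hold, with $\kappa\in[1,\infty]$.*

*(a) The main algorithm satisfies $\mathbb EJ(\widehat w)-J(w^o)\le2^{14}\epsilon$, and its number of rounds is*

$$O\left(\Big(1+b+\frac{\beta^2}{\nu^2}\Big)\log\frac{\nu D}\epsilon+s+\frac{\sigma^2}{\nu\epsilon}+\Lambda\right).\tag{18}$$

*(b) Suppose the server may also visit all agents in $\lceil K/L\rceil$ scheduled rounds. Then the variant in Appendix A.4 attains the same error in an expected number of rounds*

$$O\left(\Big(1+\frac{\sqrt K}L\Big)\Big((1+b)\log\frac{\nu D}\epsilon+s\Big)+\Lambda\right).\tag{19}$$

*Proof.* Appendix A. □

Running the algorithm with $2^{-14}\epsilon$ gives error $\epsilon$ at the same order of cost.

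For $L=1$, the bound (18) becomes (9), which is never of larger order than (8). For general $L$, the inequalities $b\le\ell+b^2/\ell$ and $s\le\ell+s^2/\ell$ give the same conclusion whenever $\ell\le\kappa$. Here $\ell\le2L$ if $L\le K/2$. When $\ell>\kappa$, recursion (5) may need fewer rounds. Part (b) improves the dependence on accuracy from $1/\epsilon$ to $1/\sqrt\epsilon$, still with no smoothness or Lipschitz condition.

Relative smoothness can also be removed without adding any assumption on the costs. The price is a factor of order $K\ell$ in the noise terms.

**Theorem 2 (Arbitrary Local Costs).** *Let Assumptions 1 and 2 hold. Choose $\mu>0$ with $\mu\nu\max\{1,2Kb^2\}\le1$, and put $\gamma=1-\mu\nu/4$. Then (16) is solvable, and the average $\bar y_i$ of $y_1,\dots,y_i$ with weights proportional to $\gamma^{-n}$ satisfies*

$$\mathbb EJ(\bar y_i)-J(w^o)\le\frac{2D_h(w^o,w_0)}{\mu\sum_{n=1}^i\gamma^{-n}}+\mu K\ell\sigma^2.\tag{20}$$

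*Proof.* Appendix B. □

For the lower bound we allow any measurable, randomized method. It knows $h$, $w_0$ and all constants, and chooses agents adaptively. Each *contact* reveals the whole function $J_k$.

Consider all problems, in all dimensions, that satisfy Assumptions 2 and 3, condition (17), $D_h(w^o,w_0)\le D$, and (4) if $\kappa<\infty$. Let $N^\star$ be the least budget of contacts that guarantees expected error at most $\epsilon$ on this class.

**Theorem 3 (Minimax Communication).** *For $K\ge2$, $\kappa\in[1,\infty]$, $b\ge3$, $s\ge0$ and $\epsilon\le\nu D/4$,*

$$N^\star=\Theta\left(\min\Big\{K,\ b^2\log\frac{\nu D}\epsilon+s^2+\Lambda\Big\}\right).\tag{21}$$

*The lower bound holds already for quadratic costs and $h=\frac12\|\cdot\|^2$. In particular, if $n\ge1$ and $\min\{\kappa,K\}\ge4(16n)^{3^n}$, then every method with $n$ contacts has expected error at least $\nu D/2$ on some such problem with $\sigma=0$.*

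*Proof.* Appendix C. □

In this range, the main algorithm with $L=1$ is order-optimal unless every method must contact a constant fraction of the agents.

## 4. ANALYTICAL EXAMPLE

Consider the costs

$$J_k(w)=\tfrac12\|v_k-A_kw\|^2+\tfrac{\rho_1}2\|w\|^2+r(w),\tag{22}$$

where $\rho_1>0$ and $r$ is any differentiable convex function. Put $H_k=A_k^{\mathsf T}A_k$, $H=\mathbb E_kH_k$ and $\zeta^2=\|\mathbb E_k(H_k-H)^2\|$. The example in [1] is the case $r=\frac{\rho_2}4\|w\|_4^4$, with constants that give

$$\kappa=\frac{\max\{\lambda_{\max}(H)+\rho_1,\ \rho_2\}}{\min\{\lambda_{\min}(H)+\rho_1,\ \rho_2\}}.$$

Since (4) is no longer required, we may take $h=\frac12\|\cdot\|^2$ and $\nu=\lambda_{\min}(H)+\rho_1$. The identity $\xi_k(w)=(H_k-H)(w-w^o)+\xi_k(w^o)$ gives (17) with

$$b^2=\frac{2\zeta^2}{\nu^2},\qquad s^2=\frac{2V(w^o)}{\nu\epsilon}.$$

Theorem 1 then bounds communication through the differences between agents. It needs no bound on $\lambda_{\max}(H)$ or on the growth of $r$.

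The Bregman term in (17) also adds generality. On $\mathbb R$, let $h=\frac12w^2+\frac14w^4$ and $J_k=h+\frac13t_kw^3+\cosh w$, where the $t_k\in[-1,1]$ sum to zero and are not all zero. These costs are convex, $w^o=0$, and

$$V(w)=w^4\,\mathbb E_kt_k^2\le\tfrac43D_h(0,w).$$

Theorem 1 applies, although (4) fails for this $h$ and the similarity conditions of [12, 16, 17] fail as well.

## 5. CONCLUSION

When agents can solve local subproblems, the relative noise condition and relative strong convexity suffice for convergence in cost. For convex local costs, the dependence of the communication cost on conditioning is $\log\log\min\{\kappa,K\}$, and this order is necessary. We have not determined the optimal number of parallel rounds for every $L$, the best dependence on $K$ in Theorem 2, or the least amount of local computation needed.

## A. PROOF OF THEOREM 1

Take $\nu=1$ and translate so that $w^o=0$. Put $c=\epsilon/D$ and

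$$F_k=J_k-J(0)+cD_h(\cdot,w_0),\qquad F=\mathbb E_kF_k.$$

Each $F_k$ is convex, and $\nabla F_k-\nabla F=\xi_k$. By (2) and (3),

$$F(w)\ge J(w)-J(0)\ge\tfrac12\|w\|^2,\qquad F(0)\le\epsilon.\tag{23}$$

The function $F$ also satisfies (3), so $D_h(0,w)\le D_F(0,w)\le\epsilon+\nabla F(w)^{\mathsf T}w$. For $\theta\ge\epsilon$, condition (17) gives $V(w)\le q_\theta^2(D_h(0,w)+\theta)$. Hence

$$V(w)\le q_\theta^2\big(\nabla F(w)^{\mathsf T}w+2\theta\big),\qquad V(0)\le q_\theta^2\theta.\tag{24}$$

For a convex function $f$, let $f^\lambda(x)=\min_w\{f(w)+\|w-x\|^2/(2\lambda)\}$ be its Moreau envelope. We use the following standard facts [24]. The envelope is convex, is at most $f$, and is non-increasing in $\lambda$. Its gradient is $(x-y)/\lambda$, where $y$ is the minimizer, and this gradient is $1/\lambda$-Lipschitz. For $f=F$,

$$g\triangleq\nabla F(y)=\frac{x-y}\lambda,\qquad F^\lambda(x)=F(y)+\frac\lambda2\|g\|^2\ge\frac12\|y\|^2+\frac\lambda2\|g\|^2.\tag{25}$$

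### A.1. One stage

Fix the parameters of a stage and define

$$\Phi(x)=\mathbb E_kF_k^\eta(x)+\eta q_\theta^2\theta.$$

Then $\Phi$ is convex, and $\nabla\Phi=\mathbb E_kg_k$ is $1/\eta$-Lipschitz.

**Lemma 1.** *For every $x$,*

$$\mathbb E_k\|g_k(x)\|^2\le\frac4\eta\Phi(x),\qquad e^{-\chi}F^{\lambda'}(x)\le\Phi(x)\le F(x)+\chi\theta.\tag{26}$$

*Proof.* Write $g_k=g_k(x)$. Convexity of $J_k$ and Young's inequality give

$$\begin{aligned}F_k^\eta(x)&\ge J_k(0)-J(0)+\nabla J_k(0)^{\mathsf T}(x-\eta g_k)+\tfrac\eta2\|g_k\|^2\\&\ge J_k(0)-J(0)+\nabla J_k(0)^{\mathsf T}x-\eta\|\nabla J_k(0)\|^2+\tfrac\eta4\|g_k\|^2.\end{aligned}$$

Averaging, and using $\nabla J(0)=0$ and (24), proves the first claim. The upper bound on $\Phi$ follows from $\eta q_\theta^2\le\sqrt{\chi\lambda'}\le\chi$.

For the lower bound, take $y,g$ from (25) with parameter $\lambda'$. Replacing $F_k$ by its tangent at this common point gives

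$$F_k^\eta(x)\ge F_k(y)+\nabla F_k(y)^{\mathsf T}(x-y)-\tfrac\eta2\|\nabla F_k(y)\|^2.$$

Average over $k$, and use $\mathbb E_k\|\nabla F_k(y)\|^2=\|g\|^2+V(y)$, (24) and $\eta\le\lambda'/2$:

$$\begin{aligned}\Phi(x)&\ge F^{\lambda'}(x)+\frac{\lambda'}4\|g\|^2-\frac{\eta q_\theta^2}2g^{\mathsf T}y\\&\ge F^{\lambda'}(x)-\frac{\eta^2q_\theta^4}{4\lambda'}\|y\|^2\ \ge\ \Big(1-\frac\chi2\Big)F^{\lambda'}(x).\end{aligned}$$

The last step uses (13) and (25). Finally, $1-\chi/2\ge e^{-\chi}$ on $[0,1]$. □

**Lemma 2.** *Given the starting point $x$, for every fixed $u$,*

$$\mathbb E\Phi(x_T)\le e^\chi\Big(\Phi(u)+\frac{\|x-u\|^2}{2\lambda}\Big).\tag{27}$$

*With $\eta$ and $\Phi$ held fixed, this remains true for any $\lambda\ge\eta$ and $\chi\in(0,1]$, provided $Q,T,\mu$ are computed from them as in (13).*

*Proof.* Put $a_t=\mu t/2$ and $A_t=\mu t(t+1)/4$. Then

$$A_t=A_{t-1}+a_t,\qquad\tau_t=\frac{a_t}{A_t},\qquad x_t=y_t-\frac{a_t^2}{A_t}\widehat g_t,\qquad\frac{a_t^2}{A_t}\le\mu\le\frac\eta2.$$

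Let $\mathbb E_t$ denote expectation given the rounds before $t$. Write $g=\nabla\Phi(y_t)=\mathbb E_t\widehat g_t$ and $v=\mathbb E_t\|\widehat g_t-g\|^2$. Convexity, smoothness and expansion of the square give, respectively,

$$\begin{aligned}A_t\Phi(y_t)&\le A_{t-1}\Phi(x_{t-1})+a_t\Phi(u)+a_tg^{\mathsf T}(z_{t-1}-u),\\A_t\mathbb E_t\Phi(x_t)&\le A_t\Phi(y_t)-a_t^2\|g\|^2+\tfrac14a_t^2(\|g\|^2+v),\\\tfrac12\mathbb E_t\|z_t-u\|^2&=\tfrac12\|z_{t-1}-u\|^2-a_tg^{\mathsf T}(z_{t-1}-u)+\tfrac12a_t^2(\|g\|^2+v).\end{aligned}\tag{28}$$

With $P_t=A_t\Phi(x_t)+\frac12\|z_t-u\|^2$, their sum is

$$\mathbb E_tP_t\le P_{t-1}+a_t\Phi(u)-\tfrac14a_t^2\|g\|^2+\tfrac34a_t^2v.$$

By (10) and (26), $v\le4\Phi(y_t)/(\eta\ell)$. Put $\omega=3\mu/(\eta\ell)$, so that $\omega\le\chi/T\le1/2$ by (13). The first line of (28) and Young's inequality yield

$$\tfrac34a_t^2v\le\omega A_t\Phi(y_t)\le\omega\big(P_{t-1}+a_t\Phi(u)+\tfrac12a_t^2\|g\|^2\big).$$

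Therefore $\mathbb E_tP_t\le(1+\omega)(P_{t-1}+a_t\Phi(u))$. Since $\Phi\ge0$, iterating gives

$$\mathbb EP_T\le e^\chi\big(\tfrac12\|x-u\|^2+A_T\Phi(u)\big).$$

Divide by $A_T\ge\lambda$. □

Choose $u$ to be the minimizer defining $F^\lambda(x)$. The two lemmas then give

$$\mathbb EF^{\lambda'}(x_T)\le e^{2\chi}\big(F^\lambda(x)+\chi\theta\big).\tag{29}$$

### A.2. Phases 1 and 2

By (23), $F^1(x)\ge\|x\|^2/4$, and so

$$F^{64}(x)\le\epsilon+\|x\|^2/128\le\epsilon+F^1(x)/32.$$

Let $\theta_j=2^{m-j}\epsilon$. By (29) and $e^2<8$, stage $j$ of Phase 1 satisfies

$$\mathbb EF^1(x_T)\le\tfrac14F^1(x)+16\theta_j.$$

Initially $F^1(w_0)\le\epsilon+D\le2\theta_0$. By induction, the expected value of $F^1$ after stage $j$ is at most $32\theta_j$. At the end of Phase 1 it is at most $32\epsilon$.

In Phase 2 the parameters $\chi$ sum to at most one. Chaining (29), and using $\eta_0\ge2^{-7m'}$, shows that its output $x$ satisfies

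$$\mathbb EF^{\eta_0}(x)\le33e^2\epsilon\le244\epsilon.\tag{30}$$

We now count rounds. Stage $j$ of Phase 1 has $Q\le128q_{\theta_j}^2$ and $\chi=1$. Stage $j$ of Phase 2 has $Q=128\max\{2,q^22^{-3j}\}$ and $\chi=2^{-j}$. Since $2^{m'}=O(q^{4/7})$, the sum of $\sqrt Q/\chi$ over Phase 2 is $O(2^{m'}+q)=O(q)$. As $\sqrt Q=O(q)$ throughout that phase, the sum of $Q/\chi$ is $O(q^2)$. Over both phases, therefore,

$$\sum\frac{\sqrt Q}\chi=O\big((1+b)m+s\big),\qquad\sum\frac Q\chi=O\big((1+b^2)m+s^2\big).\tag{31}$$

By (11) and (13), their total number of rounds is bounded by (18).

### A.3. Phase 3

Consider one round with input $x$, and write $\alpha=\alpha_i$ and $\eta=\eta_i\le1$. Take $y,g$ from (25) with parameter $\eta$. Put

$$G=F^\eta(x)+2\epsilon,\qquad p_k=p_k(x),\qquad d_k=p_k-y.$$

Relation (25) implies $g^{\mathsf T}y\le F^\eta(x)/\sqrt\eta$. Together with (24), it gives

$$\|y\|^2\le2G,\qquad\eta\|g\|^2\le2G,\qquad\eta V(y)\le\sqrt\alpha\,G.\tag{32}$$

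We have $\nabla F_k(p_k)=g-d_k/\eta$ and $\nabla F_k(y)=g+\xi_k(y)$. Since $F_k-ch$ is convex,

$$0\le cD_h(p_k,y)\le\big(\nabla F_k(p_k)-\nabla F_k(y)\big)^{\mathsf T}d_k=-\frac{\|d_k\|^2}\eta-\xi_k(y)^{\mathsf T}d_k.$$

Thus $\|d_k\|\le\eta\|\xi_k(y)\|$ and $cD_h(p_k,y)\le\eta\|\xi_k(y)\|^2/4$. Both bounds involve only the common point $y$, so (32) applies:

$$\mathbb E_k\|d_k\|^2\le\eta\sqrt\alpha\,G,\qquad c\,\mathbb E_kD_h(p_k,y)\le\tfrac14\sqrt\alpha\,G.\tag{33}$$

Below we use that, for any convex $f$, the expected value of $f$ at the average (15) is at most $\mathbb E_kf(p_k)$.

**Intermediate rounds.** Using $y$ as a candidate in the next envelope gives

$$\mathbb E_kF^{\eta_{i+1}}(p_k)+2\epsilon\le F(y)+2\epsilon+\frac{\mathbb E_k\|d_k\|^2}{2\eta_{i+1}}\le\big(1+\tfrac12\alpha_i^{1/4}\big)G.$$

Since $\alpha_i^{1/4}\le2^{-1-i/4}$, the product of all these factors is less than $5$. By (30), at the start of the last round,

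$$\mathbb EG\le1230\epsilon.\tag{34}$$

**Last round.** We show that $\mathbb E_kF(p_k)\le11G$. The stopping rule leaves two cases.

First suppose $\sqrt\alpha(1+\kappa/c)\le1$. The function $F$ is $(\kappa+c)$-smooth relative to $h$. Hence (32) and (33) give

$$\mathbb E_kF(p_k)\le F(y)+\mathbb E_k\,g^{\mathsf T}d_k+(\kappa+c)\mathbb E_kD_h(p_k,y)\le\big(1+\sqrt2+\tfrac14\big)G.$$

Otherwise $\sqrt\alpha K\le1$, that is, $Kq^2\le\eta^{-1/2}$. Put $N_k=\|\nabla F(p_k)\|$. By (24),

$$\|\xi_k(p_k)\|\le\sqrt{KV(p_k)}\le\tfrac12N_k+\tfrac12Kq^2\|p_k\|+\sqrt{2Kq^2\epsilon}.$$

Insert this into $N_k\le\|g-d_k/\eta\|+\|\xi_k(p_k)\|$ and rearrange:

$$\sqrt\eta N_k\le2\sqrt\eta\|g\|+\frac{2\|d_k\|}{\sqrt\eta}+\|y\|+\|d_k\|+2\sqrt{2\epsilon}.$$

By (32) and (33), the root mean square of the right side over $k$ is at most $(3\sqrt2+5)\sqrt G\le10\sqrt G$. Convexity and the Cauchy–Schwarz inequality now give

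$$\mathbb E_kF(p_k)\le F(y)+\mathbb E_kN_k\|d_k\|\le11G.$$

In both cases, (23) and (34) imply $\mathbb EJ(\widehat w)-J(0)\le13530\epsilon<2^{14}\epsilon$.

Phase 3 lasts $O(\log\log(16+\Gamma))$ rounds. Since $\Gamma\le2\min\{K,\kappa\}D/\epsilon$, this is $O(\Lambda+\log(D/\epsilon))$. Part (a) follows.

### A.4. Scheduled visits

It suffices to obtain (27) at an expected cost of $O((1+\sqrt K/L)\sqrt Q/\chi)$ rounds per stage. The error analysis is then unchanged, and (31) gives (19).

If $Q\le K$, recursion (14) already has this cost. If $Q>K$, we replace it as follows. Put $\pi=L/K$ and

$$\mu=\frac{\eta\min\{1,L\pi\}}{16},\qquad A_t=\frac\mu4\Big(t+\frac4\pi\Big)^2,\qquad a_t=A_t-A_{t-1},$$

$$B_t=\frac{\pi A_t-a_t}2,\qquad W_t=\frac{A_{t-1}}2+B_t+a_t=\frac{(1+\pi)A_t}2.$$

These satisfy $a_t^2\le\mu A_t$, $B_t\ge\pi A_t/4$ and $A_0\le\eta K/4$.

Set $z_0=x$. Obtain $x_0=\tilde x_0$ from Lemma 2, using the same $\eta$ but $(\eta K,1)$ in place of $(\lambda,\chi)$. This takes $O(\sqrt K+K/L)$ rounds and gives

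$$A_0\mathbb E\Phi(x_0)\le3A_0\Phi(u)+\tfrac12\|x-u\|^2.\tag{35}$$

Then iterate

$$\begin{aligned}y_t&=\big(\tfrac12A_{t-1}x_{t-1}+B_t\tilde x_{t-1}+a_tz_{t-1}\big)/W_t,\\\widehat g_t&=\nabla\Phi(\tilde x_{t-1})+\frac1L\sum_{k\in\mathcal L_t}\big(g_k(y_t)-g_k(\tilde x_{t-1})\big),\\z_t&=z_{t-1}-a_t\widehat g_t,\qquad x_t=y_t-a_t^2\widehat g_t/W_t.\end{aligned}$$

Independently, set $\tilde x_t=x_t$ with probability $\pi$, and $\tilde x_t=\tilde x_{t-1}$ otherwise. Each new $\nabla\Phi(\tilde x_t)$ is computed by visiting all agents.

A convex $f$ with $1/\eta$-Lipschitz gradient satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le2D_f(x,y)/\eta$. Applying this to each $F_k^\eta$ and using (10), the variance $v$ of $\widehat g_t$ obeys

$$\tfrac34a_t^2v\le\frac{3\mu A_t}{2\eta L}D_\Phi(\tilde x_{t-1},y_t)\le B_tD_\Phi(\tilde x_{t-1},y_t).$$

The first line of (28) is replaced by

$$W_t\Phi(y_t)\le\tfrac12A_{t-1}\Phi(x_{t-1})+B_t\big(\Phi(\tilde x_{t-1})-D_\Phi(\tilde x_{t-1},y_t)\big)+a_t\Phi(u)+a_tg^{\mathsf T}(z_{t-1}-u).$$

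The other two lines hold with $W_t$ in place of $A_t$, because $a_t^2/W_t\le\eta/2$. Define

$$P_t=\tfrac12A_t\big(\Phi(x_t)+\Phi(\tilde x_t)\big)+\tfrac12\|z_t-u\|^2.$$

Add the three lines, average over the choice of $\tilde x_t$, and use $B_t+(1-\pi)A_t/2=A_{t-1}/2$. This gives $\mathbb E_tP_t\le P_{t-1}+a_t\Phi(u)$. With (35),

$$\mathbb EP_T\le(A_T+2A_0)\Phi(u)+\|x-u\|^2.$$

Stop at the first $T$ with $A_T\ge2\lambda/\chi$, and return $(x_T+\tilde x_T)/2$. Since $2A_0\le\lambda\le\chi A_T$, this point satisfies (27).

Here $T=O((1+\sqrt K/L)\sqrt{Q/\chi})$. The visits to all agents take $(1+\pi T)\lceil K/L\rceil=O(K/L+T)$ rounds in expectation. As $Q>K$, the stage has the required cost. □

## B. PROOF OF THEOREM 2

Take $\nu=1$ and $w^o=0$, and let $P(y)=\nabla J(y)^{\mathsf T}y$. By (3),

$$P(y)\ge J(y)-J(0)+D_h(0,y).\tag{36}$$

Hence (17) gives $V(y)\le2b^2P(y)+\ell\sigma^2$.

Since $\sum_k\xi_k=0$, the Cauchy–Schwarz inequality gives $\|\xi_k\|^2\le(K-1)(KV-\|\xi_k\|^2)$. Thus $\|\xi_k\|^2\le(K-1)V$, and

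$$\nabla J_k(y)^{\mathsf T}y\ge P(y)-\sqrt{KV(y)}\,\|y\|\ge-\tfrac12Kb^2\|y\|^2-\sqrt{K\ell}\,\sigma\|y\|.$$

It follows that $J_k(y)+\|y-w_{n-1}\|^2/(2\mu)$ has positive radial derivative outside a ball. It therefore has a minimizer, which solves the first equation of (16).

Let $y=y_n$ be any solution. Expanding the squares shows that

$$\|w_n\|^2=\|w_{n-1}\|^2-\|w_{n-1}-y\|^2-2\mu\widehat{\nabla J}(y)^{\mathsf T}y+\|w_n-y\|^2.$$

The sample is drawn after $y$ is fixed, and $w_n-y=\mu(\nabla J_k(y)-\widehat{\nabla J}(y))$. Conditionally on the past and on $y$,

$$\mathbb E\|w_n-y\|^2=\mu^2\Big(\|\xi_k(y)\|^2+\frac{V(y)}\ell\Big)\le\mu^2KV(y)\le\mu P(y)+\mu^2K\ell\sigma^2.$$

Now use (36), (2) and $\|w_{n-1}-y\|^2+\frac\mu2\|y\|^2\ge\frac\mu4\|w_{n-1}\|^2$ to obtain

$$\mu\big(\mathbb EJ(y_n)-J(0)\big)\le\gamma\,\mathbb E\|w_{n-1}\|^2-\mathbb E\|w_n\|^2+\mu^2K\ell\sigma^2.$$

Multiply by $\gamma^{-n}$ and sum over $n$. Convexity of $J$ and $\|w_0\|^2\le2D_h(0,w_0)$ give (20). □

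## C. PROOF OF THEOREM 3

For the upper bound, either apply Theorem 1(a) with $L=1$ or contact all $K$ agents.

For the lower bound, take $\nu=1$, $h=\frac12\|\cdot\|^2$ and $w_0=0$. These problems remain in the class under orthogonal changes of variables. We use a random rotation, as in [14]. Hiding coordinates from a sample is an idea from [25].

**Lemma 3.** *Let $0\le n\le K$. Suppose that for each set $\mathcal S$ of $n$ agents there is a subspace $Z_{\mathcal S}$ with the following properties.*

1. *Every $J_k$ with $k\in\mathcal S$ is invariant under the reflection $\Sigma_{\mathcal S}$ that negates $Z_{\mathcal S}$ and fixes $Z_{\mathcal S}^\perp$.*
2. *$J(w)-J(w^o)\ge\varepsilon_0$ for all $w\perp Z_{\mathcal S}$.*

*Then every method with at most $n$ contacts has expected error at least $\varepsilon_0$ on some rotation of the problem.*

*Proof.* Fix the method's random seed. By adding contacts, assume that it contacts exactly $n$ distinct agents. Present the costs $J_k(U\,\cdot)$, where $U$ is a Haar-distributed orthogonal matrix.

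Consider the event that the contacted set is $\mathcal S$. Replacing $U$ by $\Sigma_{\mathcal S}U$ changes none of the functions held by agents in $\mathcal S$. By induction on the contacts, it changes neither the choice of agents nor the output $\widehat w$. It also preserves Haar measure.

On this event, the expected cost therefore equals the expectation of

$$\tfrac12J(U\widehat w)+\tfrac12J(\Sigma_{\mathcal S}U\widehat w).$$

The midpoint of the two arguments lies in $Z_{\mathcal S}^\perp$. By convexity, the expression is at least $J(w^o)+\varepsilon_0$. Averaging over $\mathcal S$ and the seed shows that some $U$ has the claimed property. □

Taking $n=0$, $Z_\emptyset=\mathbb R^M$ and $J_k=\frac12\|w-w^o\|^2$ with $\|w^o\|^2=2D$ shows that $N^\star\ge1$. This covers every case in which the bound to be proved is of constant order. In particular, we may assume $K\ge8$.

### C.1. The double logarithm

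Let $n\ge1$ and $\min\{K,\kappa\}\ge4(16n)^{3^n}$. Define $\rho_0=4$ and $\rho_{j+1}=n\rho_j^3$. Then $n\rho_n^2=(16n)^{3^n}$.

Index the coordinates by the sets $\mathcal T$ of at most $n$ agents, with the convention $x_{\mathcal T}=0$ for larger sets. Let $w^o=\sqrt{2D}\,e_\emptyset$ and $J_k(w)=\frac12(w-w^o)^{\mathsf T}H_k(w-w^o)$, where the symmetric matrix $H_k$ is given by

$$x^{\mathsf T}H_kx=\sum_{\mathcal T\not\ni k,\ |\mathcal T|\le n}\rho_{|\mathcal T|}\Big(x_{\mathcal T}+\frac{x_{\mathcal T\cup\{k\}}}{\rho_{|\mathcal T|}}\Big)^2.\tag{37}$$

These costs are convex, and all vanish at $w^o$.

**Membership in the class.** Let $\Delta=\operatorname{diag}(\rho_{|\mathcal T|})$, and let $\Pi_k$ project onto the coordinates with $k\in\mathcal T$. Let $C_k$ map $e_{\mathcal T}$ to $e_{\mathcal T\cup\{k\}}$ when $k\notin\mathcal T$ and $|\mathcal T|<n$, and to zero otherwise. Expanding (37) gives

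$$H_k=\Delta+C_k+C_k^{\mathsf T}-E_k.$$

Here $E_k$ is diagonal, with entry $\rho_{|\mathcal T|}-1/\rho_{|\mathcal T|-1}\in[0,\rho_n]$ when $k\in\mathcal T$, and zero otherwise. Consequently,

$$\|(H_k-\Delta)x\|\le\|x\|+(1+\rho_n)\|\Pi_kx\|.$$

We have $\mathbb E_k\|\Pi_kx\|^2\le(n/K)\|x\|^2$ and $K\ge n(1+\rho_n)^2$. It follows that

$$\mathbb E_k\|(H_k-\Delta)x\|^2\le4\|x\|^2.\tag{38}$$

Thus $V(w)\le4\|w-w^o\|^2$, so (17) holds even with $b=2$ and $s=0$.

By Jensen's inequality, (38) also gives $\|H-\Delta\|\le2$ for $H=\mathbb E_kH_k$. Since $\Delta\succeq4I$,

$$I\preceq\tfrac12\Delta\preceq H\preceq(\rho_n+2)I\preceq\kappa I.\tag{39}$$

This verifies (3) and (4).

**The hidden direction.** Fix $\mathcal S$ with $|\mathcal S|=n$. For $\mathcal T\subseteq\mathcal S$ of size $j$, put

$$z_{\mathcal T}=(-1)^j\rho_0\cdots\rho_{j-1},$$

so that $z_\emptyset=1$. Set all other coordinates of $z$ to zero.

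Let $k\in\mathcal S$ and $k\notin\mathcal T$. If $\mathcal T\subseteq\mathcal S$, then $\mathcal T\cup\{k\}\subseteq\mathcal S$, and the two entries in the corresponding term of (37) cancel at $x=z$. Otherwise both entries are zero. Hence $H_kz=0$, and $J_k$ is invariant under reflection along $z$.

The recursion for $\rho_j$ gives $z_{\mathcal T}^2/\rho_j=n^{-j}/4$ for each $\mathcal T\subseteq\mathcal S$ of size $j$. Therefore

$$z^{\mathsf T}\Delta^{-1}z=\frac14\sum_{j=0}^n\binom njn^{-j}\le\frac e4<1.$$

For $w\perp z$ and $x=w-w^o$, the Cauchy–Schwarz inequality and (39) yield

$$2D=(z^{\mathsf T}x)^2\le x^{\mathsf T}\Delta x\le4J(w).$$

Lemma 3, with $Z_{\mathcal S}=\operatorname{span}(z)$, gives expected error at least $D/2>\epsilon$. This proves the last claim of the theorem. Taking the largest admissible $n$ gives $N^\star=\Omega(\Lambda)$.

### C.2. The noise terms

Fix $t\ge8$ and put $p=\lceil K/t\rceil/K$. Then

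$$\frac1t\le p\le\frac2{\min\{t,K\}}\le\frac14.$$

Index the coordinates by the sets of exactly $pK$ agents. With $\Pi_k$ defined as before, $\mathbb E_k\Pi_k=pI$. Let $w^o$ have equal entries and norm $R$. Consider the two families

$$\text{(i) }J_k(w)=\frac1{2p}\|\Pi_k(w-w^o)\|^2,\qquad\text{(ii) }J_k(w)=\frac12\|w\|^2-\frac1pw^{\mathsf T}\Pi_kw^o.$$

In both, $J(w)-J(w^o)=\frac12\|w-w^o\|^2$. In (i), $V(w)=(1/p-1)\|w-w^o\|^2$. In (ii), $V(w)=(1/p-1)R^2$.

Let $Z_{\mathcal S}$ be spanned by the coordinates whose index is disjoint from $\mathcal S$. Both families have the invariance required by Lemma 3. If $|\mathcal S|=n\le K/2$, the fraction of such coordinates is

$$\prod_{i=0}^{n-1}\Big(1-\frac{pK}{K-i}\Big)\ge(1-2p)^n\ge16^{-pn}.$$

Lemma 3 thus gives expected error at least $16^{-pn}R^2/2$. Whenever the family belongs to the class, it follows that

$$N^\star\ge\frac12\min\Big\{K,\ \min\{t,K\}\log_{16}\frac{R^2}{2\epsilon}\Big\}.\tag{40}$$

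Family (i) belongs to the class for $t=b^2$ and $R^2=2D$. Since $D/\epsilon\ge4$, relation (40) gives $N^\star=\Omega(\min\{K,b^2\log(D/\epsilon)\})$.

If $s\ge8$, family (ii) belongs to the class for $t=s^2/8$ and $R^2=8\epsilon\le2D$. This gives $N^\star=\Omega(\min\{K,s^2\})$.

The largest of the three lower bounds is at least a constant multiple of the right side of (21). □

## D. REFERENCES

[1] S. Jegnell and S. Vlaski, "Distributed relatively smooth optimization."

[2] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Mathematics of Operations Research*, 2017.

[3] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM Journal on Optimization*, 2018.

[4] F. Hanzely and P. Richtárik, "Fastest rates for stochastic mirror descent methods," *Computational Optimization and Applications*, 2021.

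[5] R.-A. Dragomir, M. Even, and H. Hendrikx, "Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction," arXiv:2104.09813, 2021.

[6] H. Hendrikx, "Investigating variance definitions for stochastic mirror descent with relative smoothness," arXiv:2404.12213, 2024.

[7] Z. Liu, "In-expectation convergence of stochastic gradient methods under heavy-tailed noise," arXiv:2606.00520, 2026.

[8] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," arXiv:1911.08510, 2019.

[9] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith, "Federated optimization in heterogeneous networks," in *MLSys*, 2020.

[10] H. Asi and J. C. Duchi, "Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity," *SIAM Journal on Optimization*, 2019.

[11] P. Richtárik, A. Sadiev, and Y. Demidovich, "A unified theory of stochastic proximal point methods without smoothness," arXiv:2405.15941, 2024.

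[12] Z. Tovmasyan, G. Malinovsky, L. Condat, and P. Richtárik, "Revisiting stochastic proximal point methods: Generalized smoothness and similarity," arXiv:2502.03401, 2025.

[13] H. Liu and J. Tong, "Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming," arXiv:2401.00664, 2024.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[15] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *NeurIPS*, 2018.

[16] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, "Optimal gradient sliding and its application to optimal distributed optimization under similarity," in *NeurIPS*, 2022.

[17] X. Jiang, A. Rodomanov, and S. U. Stich, "Stabilized proximal-point methods for federated optimization," arXiv:2407.07084, 2024.

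[18] A. Patrascu, "New nonasymptotic convergence rates of stochastic proximal point algorithm for convex optimization problems," arXiv:1901.08663, 2019.

[19] H. Li, K. Acharya, and P. Richtárik, "The power of extrapolation in federated learning," arXiv:2405.13766, 2024.

[20] G. Lan, "An optimal method for stochastic composite optimization," *Mathematical Programming*, 2012.

[21] B. Woodworth and N. Srebro, "An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning," in *NeurIPS*, 2021.

[22] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," in *STOC*, 2017.

[23] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," in *ALT*, 2020.

[24] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2017, Chapter 12.

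[25] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Stochastic convex optimization," in *COLT*, 2009.
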